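# Adaptive atomic deconvolution through a pathwise error bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** In atomic deconvolution, a signal that vanishes with an unknown probability $p$, and otherwise has an unknown density $f$, is observed with additive noise. Costa, Gadat, Gonnord and Risser showed that the Lepskii rule estimates $p$ and $f$ at the minimax rates over Sobolev classes, up to logarithmic factors. We give a short, self-contained proof of both theorems, for the same estimators. The error on $f$ is reduced, sample by sample, to the error on $p$ and to a quadratic mean of the error on the characteristic function. One scalar Bernstein inequality controls both quantities. No moment assumption and no non-adaptive risk theorem is needed.

## 1 Introduction

### 1.1 Motivation

The fluorescence recorded by a flow cytometer is the sum of a cell's natural emission and, if the cell carries a given marker, of a signal due to this marker. One wants to recover the proportion of marked cells and the law of their signal. Costa, Gadat, Gonnord and Risser [CGGR17] proposed data-driven estimators of both and derived their convergence rates. The purpose of this paper is to simplify that derivation. All our comparisons refer to the arXiv version of their work.

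### 1.2 Model

The data $Z_1,\dots,Z_n$ are independent copies of
$$Z=U+AX, \tag{1}$$
with $U,A,X$ independent. The noise $U$ has a **known** density $g$. The Bernoulli variable $A$ equals $0$ with an **unknown** probability $p$, and $X$ has an **unknown** density $f$. In terms of characteristic functions,
$$\Phi_Z=\Phi_U\,[\,p+(1-p)\Phi_X\,]. \tag{2}$$
Kernel estimators based on (2) were introduced in [vEGS08], following the classical deconvolution method [Fan91]. Their minimax rates were found in [GvES11], with bandwidths that depend on the smoothness of $f$.

### 1.3 Adaptation

The procedure of [CGGR17] removes this dependence with the method of Lepskii [Lep90], and we know of no other analysis of it. Among related works, [LW17] treats a partially convolved model with a known mixing proportion, and [MMB26] estimates atoms without Sobolev assumptions.

Most of the proof in [CGGR17] concerns $f$, whose estimator is a ratio with a random denominator. Centering this ratio at its expectation calls for moment bounds involving the denominator and leaves three stochastic terms. One of them is bounded through the supremum of an empirical process, which is discretized under a finite variance assumption. Finally, the non-adaptive risk bound of [GvES11] is proved again for every point of the grid.

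Three observations make these steps unnecessary.

- Once multiplied by its denominator, the error relative to the smoothed target is linear in the errors on $p$ and on $\Phi_Z$. The expectation of the ratio never has to be considered.
- An $\mathbb L^2$ loss involves only a quadratic mean of the empirical process. The set of bad frequencies need not be empty. It only needs to have small measure, which follows from Fubini's theorem.
- The exceptional event is so unlikely that a crude deterministic bound suffices on it.

The other ingredients are known. The bias and variance computations of Section 2.1 come from [GvES11], and Proposition 3 is the classical argument of Lepskii. For $p$, we keep the strategy of [CGGR17] and shorten it. The idea of applying a scalar exponential inequality one frequency at a time is used, for other estimators, in [DK18] and [ADD23].

### 1.4 Main assumptions

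We work with the two classes of densities of [CGGR17].

- The density $f$ belongs to $\mathbf H_s(R)$, that is, $\int_{\mathbb R}|\Phi_X(t)|^2(1+|t|^{2s})\,dt\le R^2$. The smoothness $s$ is unknown and lies in a known interval $[0,s_0]$.
- The density $g$ belongs to $\mathbf H_\nu^+$ with $\nu>1$, that is, $d_0|t|^{-\nu}\le|\Phi_U(t)|\le d_1|t|^{-\nu}$ for large $|t|$ and some $d_0,d_1>0$. The function $\Phi_U$ has no zero, as is assumed in [GvES11] and used in the proofs of [CGGR17].

We use two consequences of the second assumption. By continuity, there is a constant $D$ such that
$$|\Phi_U(t)|^{-1}\le D\,h^{-\nu}\qquad\text{whenever } 0<h\le 1 \text{ and } |t|\le 1/h. \tag{3}$$
Moreover $\Phi_U$ is integrable, so $g$ is bounded. Hence the density $pg+(1-p)f*g$ of $Z$ is at most $\|g\|_\infty$.

Throughout, $n\ge3$. The constants hidden in $\lesssim$ and in the words "for large $n$" may depend on the fixed parameters, including $p$. They do not depend on $n$, on the grid index, or on the choice of $f$ in $\mathbf H_s(R)$.

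### 1.5 Main results

The estimators $\hat p$ and $\hat f$ of [CGGR17] are recalled in Sections 2.2 and 3.2. They involve a penalty constant $\beta>0$ and, for $\hat f$, a truncation exponent $a>0$. We denote by $\sigma$ the constant of the variance bound (7), which depends only on $g$ and on the kernel.

**Theorem 1 (Adaptive rate for $p$).** *Let $f\in\mathbf H_s(R)$, $g\in\mathbf H_\nu^+$ with $\nu>1$, and $p\in[0,1)$. If $\beta>4\sigma\sqrt{(2s+1)/(2s+2\nu)}$, and in particular if $\beta\ge4\sigma$, then*
$$\mathbb E(\hat p-p)^2\lesssim(\log n)\,n^{-(2s+1)/(2s+2\nu)}.$$

In [CGGR17], the lower bound on $\beta$ is imposed in the course of the proof. Remark 5 compares the two conditions.

**Theorem 2 (Adaptive rate for $f$).** *Let $f\in\mathbf H_s(R)$, $g\in\mathbf H_\nu^+$ with $\nu>1$, and $p\in[0,1)$. For every $a>0$ and every $\beta>0$,*
$$\mathbb E\|\hat f-f\|_2\le\big(\mathbb E\|\hat f-f\|_2^2\big)^{1/2}\lesssim(\log n)^{a+1/2}\,n^{-s/(2s+2\nu+1)}.$$

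This contains Theorem 2 of [CGGR17], which bounds the first moment, assumes that $Z$ has finite variance, and is proved for large $\beta$.

Section 2 deals with $p$ and Section 3 with $f$. Appendix A.1 proves the only concentration inequality that we use. Appendix A.2 concerns the choice of $\beta$ and plays no part in the proofs of the theorems.

## 2 Estimation of the contamination rate $1-p$

### 2.1 Non adaptive estimation of $p$

Let $\Phi_K$ be a real function supported in $[-1,1]$ such that
$$\int_{-1}^1\Phi_K(t)\,dt=2\qquad\text{and}\qquad|\Phi_K(t)|\le C_K|t|^{s_0}. \tag{4}$$
The kernels of [CGGR17] satisfy these conditions. Note that (4) gives $|\Phi_K(t)|\le C_K|t|^s\le C_K$ on $[-1,1]$. For $0<h\le1$ and $m\le n$, set
$$\psi_h(z):=\operatorname{Re}\int_{\mathbb R}e^{\mathfrak i tz}\,\frac{h\,\Phi_K(ht)}{2\,\Phi_U(t)}\,dt,\qquad \tilde p_m(h):=\frac1m\sum_{k=1}^m\psi_h(Z_k). \tag{5}$$
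Taking the real part has no effect when $\Phi_K$ is even.

By (2) and (4), $\mathbb E\psi_h(Z)=p+(1-p)\operatorname{Re}\frac h2\int\Phi_K(ht)\Phi_X(t)\,dt$. The Cauchy–Schwarz inequality then gives
$$|\mathbb E\psi_h(Z)-p|\le\frac{C_Kh^{s+1}}2\int_{-1/h}^{1/h}|t|^s|\Phi_X(t)|\,dt\le C_KR\,h^{s+1/2}. \tag{6}$$

By (3), the integrand in (5) has modulus at most $\frac12C_KDh^{1-\nu}$, and it vanishes outside an interval of length $2/h$. Plancherel's identity therefore gives $\|\psi_h\|_2^2\le\pi C_K^2D^2h^{1-2\nu}$. Since the density of $Z$ is at most $\|g\|_\infty$, we obtain
$$\|\psi_h\|_\infty\le C_KD\,h^{-\nu},\qquad \mathbb V(\psi_h(Z))\le\sigma^2h^{1-2\nu}, \tag{7}$$
with $\sigma:=C_KD\sqrt{\pi\|g\|_\infty}$. Any other $\sigma>0$ for which (7) holds at the bandwidths below may be used instead.

### 2.2 Adaptive estimation of $p$

**Grid on $s$.** Fix $\varepsilon>0$ and let
$$s_j:=s_0-\frac{j\varepsilon}{\log n},\qquad 0\le j\le k_n:=\lfloor s_0\varepsilon^{-1}\log n\rfloor.$$
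Let $j^\star$ be the largest index with $s_{j^\star}\ge s$. Every $l\ge j^\star$ satisfies $s_l\le s+\varepsilon/\log n$, so that
$$x^s\le e^\varepsilon x^{s_l}\qquad\text{for } l\ge j^\star \text{ and } 1/n\le x\le1. \tag{8}$$
The bandwidths, candidates and penalties are
$$h_j:=n^{-1/(2s_j+2\nu)},\qquad \hat p_j:=0\vee(\tilde p_n(h_j)\wedge1),\qquad \kappa_j:=\beta\sqrt{\log n}\;h_j^{s_j+1/2}. \tag{9}$$
The function $u\mapsto(u+1/2)/(2u+2\nu)$ is increasing on $[0,\infty)$. Hence $\kappa_j$ increases with $j$, and
$$\kappa_{j^\star}^2\le\beta^2(\log n)\,n^{-(2s+1)/(2s+2\nu)},\qquad h_j^{s_j+1/2}\le n^{-1/(4\nu)}. \tag{10}$$

**Model selection with the Lepskii rule.** Given candidates $\hat\theta_0,\dots,\hat\theta_{k_n}$ in a normed space and penalties $0<\lambda_0\le\dots\le\lambda_{k_n}$, the rule selects
$$\hat\jmath:=\min\big\{0\le j\le k_n:\ \|\hat\theta_j-\hat\theta_l\|<\lambda_l\ \text{ for all } l>j\big\}. \tag{11}$$
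This set always contains $k_n$. The estimator $\hat p$ is the candidate selected from $(\hat p_j)$ with the penalties $(\kappa_j)$.

#### 2.2.1 Analysis of the Lepskii rule

The following statement serves for both $p$ and $f$.

**Proposition 3.** *Suppose that $\|\hat\theta_j-\theta\|\le B$ for all $j$, where $\theta$ and $B$ are deterministic. Then*
$$\mathbb E\|\hat\theta_{\hat\jmath}-\theta\|^2\le\tfrac94\lambda_{j^\star}^2+B^2\,\mathbb P\big(\exists\, l\ge j^\star:\ \|\hat\theta_l-\theta\|\ge\lambda_l/2\big).$$

*Proof.* Suppose that $\|\hat\theta_l-\theta\|<\lambda_l/2$ for all $l\ge j^\star$. Then $\|\hat\theta_{j^\star}-\hat\theta_l\|<\lambda_l$ for all $l>j^\star$, so $\hat\jmath\le j^\star$. By (11), $\|\hat\theta_{\hat\jmath}-\hat\theta_{j^\star}\|<\lambda_{j^\star}$, and hence $\|\hat\theta_{\hat\jmath}-\theta\|<\frac32\lambda_{j^\star}$. On the complementary event, the error is at most $B$. $\square$

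#### 2.2.2 Concentration inequality

We allow $m<n$, because $\hat f$ uses an estimate of $p$ computed on half of the sample.

**Proposition 4.** *Fix $\gamma>0$. For large $n$, each $l\ge j^\star$ and each integer $m\in[n/3,n]$, with probability at least $1-2n^{-\gamma}$,*
$$|\tilde p_m(h_l)-p|\le\Big(e^\varepsilon C_KR+2\sigma\sqrt{\gamma\,(n/m)\log n}\Big)\,h_l^{s_l+1/2}. \tag{12}$$

*Proof.* By (6) and (8), the first term bounds the bias. For the second, we apply Bernstein's inequality (Lemma 9) to the variables $\psi_{h_l}(Z_k)$. By (7), we may take
$$b=C_KD\,h_l^{-\nu},\qquad v=\sigma h_l^{1/2-\nu}=\sigma\sqrt n\,h_l^{s_l+1/2},\qquad x=\gamma\log n.$$
The condition $x\le mv^2/(4b^2)$ holds for large $n$, because its right-hand side is a constant multiple of $mh_l\ge\sqrt n/3$. The resulting deviation $2v\sqrt{x/m}$ is the second term of (12). $\square$

#### 2.2.3 Proof of Theorem 1

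Take $m=n$ and $\gamma=(2s+1)/(2s+2\nu)$. Since $2\sigma\sqrt\gamma<\beta/2$, the right-hand side of (12) is less than $\kappa_l/2$ for large $n$. Projecting onto $[0,1]$ does not increase the distance to $p$. Proposition 3 with $B=1$, a union bound and (10) therefore give
$$\mathbb E(\hat p-p)^2\le\tfrac94\kappa_{j^\star}^2+2(k_n+1)\,n^{-\gamma}\lesssim(\log n)\,n^{-\gamma}.$$
The finitely many remaining values of $n$ are covered by $|\hat p-p|\le1$. $\square$

**Remark 5.** The proof in [CGGR17] uses the variance bound (7) with $\sigma=1$ and requires $\beta\ge8\sqrt{(2s+1)/(2s+2\nu)}$. Whenever $\sigma=1$ is admissible, Theorem 1 covers this choice. In general, $\beta$ has to depend on the noise: Proposition 10 shows that no single value works for all $g\in\mathbf H_2^+$. This does not affect adaptivity, since the choice $\beta=4\sigma$ involves none of $s$, $R$, $p$ and $f$.

## 3 Estimation of $f$

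### 3.1 Non adaptive approach

Let $\Phi_Q$ be supported in $[-1,1]$ and satisfy
$$|\Phi_Q(t)-1|\le M|t|^s\qquad\text{for all } t\in\mathbb R. \tag{13}$$
In particular $|\Phi_Q|\le1+M$. The sinc kernel, $\Phi_Q=\mathbf 1_{[-1,1]}$, satisfies (13) with $M=1$ for every $s$.

Let $n_1:=\lfloor n/2\rfloor$ and $\tau_n:=(\log n)^{-a}$. The two halves of the sample provide
$$\check p_j:=0\vee\big(\tilde p_{n_1}(h_j)\wedge(1-\tau_n)\big),\qquad \hat\Phi_Z(t):=\frac1{n-n_1}\sum_{k=n_1+1}^ne^{\mathfrak i tZ_k}.$$
Solving (2) for $\Phi_X$ and smoothing gives the estimator tuned to the smoothness $s_j$:
$$\hat\Phi_j(t):=\frac{\hat\Phi_Z(t)-\check p_j\Phi_U(t)}{(1-\check p_j)\Phi_U(t)}\,\Phi_Q(\delta_jt),\qquad \delta_j:=n^{-1/(2s_j+2\nu+1)}. \tag{14}$$
The definitions show that $1/n\le h_j\le\delta_j\le1$, and that
$$\delta_j^{-\nu-1/2}=\sqrt n\,\delta_j^{s_j},\qquad \delta_j^{-1/2}h_j^{s_j+1/2}\le\delta_j^{s_j}. \tag{15}$$

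### 3.2 Adaptive estimation of $f$

Let $\hat\jmath$ now be the index selected by (11) from the candidates $(\hat\Phi_j)$ in $\mathbb L^2(\mathbb R)$, with the penalties
$$\rho_j:=\beta(\log n)^{a+1/2}\,\delta_j^{s_j}.$$
The estimator of $f$ is $\hat f(x):=\frac1{2\pi}\int e^{-\mathfrak i tx}\hat\Phi_{\hat\jmath}(t)\,dt$. Since $u\mapsto u/(2u+2\nu+1)$ is increasing, $\rho_j$ increases with $j$, and
$$\rho_{j^\star}\le\beta(\log n)^{a+1/2}\,n^{-s/(2s+2\nu+1)}. \tag{16}$$

#### 3.2.1 Pathwise upper bound

Let $W:=\hat\Phi_Z-\Phi_Z$, so that $|W|\le2$. Its quadratic mean over the frequencies used by $\hat\Phi_l$ is
$$N_l:=\Big(\frac{\delta_l}2\int_{-1/\delta_l}^{1/\delta_l}|W(t)|^2\,dt\Big)^{1/2}.$$

**Proposition 6.** *For every sample and every $0\le l\le k_n$,*
$$\|\hat\Phi_l-\Phi_X\|_2\le MR\,\delta_l^s+\frac{\sqrt2\,(1+M)}{1-\check p_l}\Big(D\,\delta_l^{-\nu-1/2}N_l+2\,\delta_l^{-1/2}|\check p_l-p|\Big). \tag{17}$$

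*Proof.* By (2), $\hat\Phi_Z/\Phi_U=W/\Phi_U+p+(1-p)\Phi_X$. Substituting this in (14) gives the identity
$$\hat\Phi_l-\Phi_X=\big[\Phi_Q(\delta_l\,\cdot)-1\big]\Phi_X+\frac{\Phi_Q(\delta_l\,\cdot)}{1-\check p_l}\Big[\frac W{\Phi_U}+(p-\check p_l)(1-\Phi_X)\Big].$$
By (13), the first term has norm at most $MR\,\delta_l^s$. The second vanishes outside $[-1/\delta_l,1/\delta_l]$. On this interval, $|\Phi_Q(\delta_l\,\cdot)|\le1+M$, $|\Phi_U|^{-1}\le D\delta_l^{-\nu}$ and $|1-\Phi_X|\le2$. The triangle inequality gives (17). $\square$

#### 3.2.2 Concentration inequality

Proposition 4 already controls $\check p_l-p$, so only $N_l$ remains.

**Proposition 7.** *For large $n$, with probability at least $1-8n^{-3}$,*
$$\max_{0\le l\le k_n}N_l^2\le82\,\frac{\log n}n. \tag{18}$$

*Proof.* Let $u:=80(\log n)/n$ and fix $t$. Apply Lemma 9 to $\cos(tZ_k)$ and to $\sin(tZ_k)$, with $b=v=1$, $x=5\log n$ and $m=n-n_1\ge n/2$. Since $8x/m\le u$, this gives
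$$\mathbb P\big(|W(t)|^2>u\big)\le4n^{-5}.$$
Let $\Lambda$ be the Lebesgue measure of $\{t\in[-n,n]:|W(t)|^2>u\}$. Fubini's theorem gives $\mathbb E\Lambda\le8n^{-4}$, and Markov's inequality gives $\mathbb P(\Lambda>1/n)\le8n^{-3}$. Finally, $|W|^2\le4$ and $1\le1/\delta_l\le n$ imply that $N_l^2\le u+2\Lambda$ for every $l$. $\square$

#### 3.2.3 Proof of Theorem 2

We use (17) twice. First, we always have $N_l\le2$, $|\check p_l-p|\le1$ and $1-\check p_l\ge\tau_n$. By (15), $\delta_l^{-1/2}\le\delta_l^{-\nu-1/2}\le\sqrt n$. Hence, for every sample and every $l$,
$$\|\hat\Phi_l-\Phi_X\|_2\lesssim(\log n)^a\sqrt n\lesssim n. \tag{19}$$
In particular, it is enough to prove the theorem for large $n$.

Next, let $\Omega$ be the event on which (18) holds and (12) holds for all $l\ge j^\star$, with $m=n_1$ and $\gamma=4$. Propositions 4 and 7 give
$$\mathbb P(\Omega^c)\le8n^{-3}+2(k_n+1)\,n^{-4}\lesssim n^{-3}.$$
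For large $n$ we have $p\le1-\tau_n$, so the truncation defining $\check p_l$ does not increase the distance to $p$. On $\Omega$, for all $l\ge j^\star$, we thus have
$$|\check p_l-p|\lesssim\sqrt{\log n}\;h_l^{s_l+1/2}.$$
By (10), this bound tends to $0$ uniformly in $l$, so $1-\check p_l\ge(1-p)/2$ for large $n$. We insert these two estimates and (18) in (17), and simplify with (8) and (15). On $\Omega$, for all $l\ge j^\star$, this gives
$$\|\hat\Phi_l-\Phi_X\|_2\lesssim\sqrt{\log n}\;\delta_l^{s_l}=\frac{\rho_l}{\beta(\log n)^a}.$$
Since $a>0$, the left-hand side is less than $\rho_l/2$ for large $n$. Plancherel's identity and Proposition 3, with $B\lesssim n$ from (19), now give
$$2\pi\,\mathbb E\|\hat f-f\|_2^2=\mathbb E\|\hat\Phi_{\hat\jmath}-\Phi_X\|_2^2\le\tfrac94\rho_{j^\star}^2+B^2\,\mathbb P(\Omega^c)\lesssim\rho_{j^\star}^2+\frac1n.$$
The theorem follows from (16) and $1/n\le n^{-2s/(2s+2\nu+1)}$. $\square$

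**Remark 8.** The proof also covers the following variants.

- The independence of $\check p_l$ and $\hat\Phi_Z$ is never used, so both may be computed on the whole sample.
- In [CGGR17], the selection rule is also written with the densities instead of their Fourier transforms. This only multiplies $\beta$ by $\sqrt{2\pi}$.
- There, $\hat\Phi_Z$ is described as unbiased but printed with the denominator $n-n_1-1$. That choice changes $W$, and hence $N_l$, by $O(1/n)$, which only affects the constants in (18) and (19).

## A Technical results

### A.1 Bernstein inequality

The following form of Bernstein's inequality is classical (see [BLM13, Chapter 2]). We include its proof.

**Lemma 9.** *Let $Y_1,\dots,Y_m$ be i.i.d. real variables with $|Y_1|\le b$ and $\mathbb V(Y_1)\le v^2$. If $0<x\le mv^2/(4b^2)$, then*
$$\mathbb P\Big(\Big|\frac1m\sum_{k=1}^mY_k-\mathbb EY_1\Big|\ge2v\sqrt{x/m}\Big)\le2e^{-x}.$$

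*Proof.* The variables $\xi_k:=v^{-1}\sqrt{x/m}\,(Y_k-\mathbb EY_k)$ are centered, with $|\xi_k|\le1$ and $\mathbb E\xi_k^2\le x/m$. Since $e^y\le1+y+y^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm\xi_k}\le e^{x/m}$. For each sign, Markov's inequality gives $\mathbb P(\pm\sum_k\xi_k\ge2x)\le e^{-2x}e^x$. $\square$

### A.2 Dependence of $\beta$ on the noise

That a Lepskii-type rule fails when its penalty is too small is a known phenomenon [LM15]. We check it here to justify the form of the condition on $\beta$ in Theorem 1. The splitting into blocks is the usual way of proving Kolmogorov's converse exponential inequality (see [LT91, Chapter 8]).

**Proposition 10.** *Fix $\beta,\varepsilon>0$, a kernel satisfying (4), $p\in(0,1)$, $s\in(0,s_0]$ and $f\in\mathbf H_s(R)$. Let $g(z)=e^{-|z|/\lambda}/(2\lambda)$, which belongs to $\mathbf H_2^+$. If $\lambda$ is large enough, the risk bound of Theorem 1 fails.*

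*Proof.* Write $h=h_{k_n}$ and $\kappa=\kappa_{k_n}$. Since $0\le s_{k_n}<\varepsilon/\log n$, we have $h\asymp n^{-1/4}$ and
$$\kappa^2=\frac{\beta^2\log n}{nh^3}\asymp n^{-1/4}\log n.$$

*Step 1: lower bound on the variance.* Here $1/\Phi_U(t)=1+\lambda^2t^2$. As $h\to0$, (5) gives
$$h^2\psi_h(hy)\longrightarrow\lambda^2L(y),\qquad L(y):=\frac12\int_{-1}^1\cos(ty)\,t^2\,\Phi_K(t)\,dt.$$
By (4), the even part of $\Phi_K$ is nonzero in $\mathbb L^2$, so $c:=p\|L\|_2^2/4>0$. The density of $Z$ is at least $pg$, and Fatou's lemma yields
$$\liminf h^3\,\mathbb E\psi_h(Z)^2\ge\liminf\, p\int\big(h^2\psi_h(hy)\big)^2g(hy)\,dy\ge2c\lambda^3.$$
By (6), $\mathbb E\psi_h(Z)$ is bounded. Thus $V:=\mathbb V(\psi_h(Z))\ge c\lambda^3h^{-3}$ for large $n$.

*Step 2: lower bound on a deviation.* Choose $\eta>0$ with $\frac14+2\eta<\frac{2s+1}{2s+4}$, and let $\lambda$ satisfy $\eta c\lambda^3\ge18\beta^2$. Split the sample into $J=\lceil\eta\log n\rceil$ blocks, each of size at least $n/(2J)$.

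By the Berry–Esseen theorem, the distribution function of the standardized sum of the $\psi_h(Z_k)$ over a block of size $m$ differs from the standard normal one by $O(\|\psi_h\|_\infty/\sqrt{mV})$. By (7) and Step 1, this is $O(\sqrt{J/(nh)})$ and tends to $0$. A standard normal variable exceeds $1$ with probability greater than $e^{-2}$. So, for large $n$, all $J$ standardized sums exceed $1$ with probability at least $e^{-2J}\ge e^{-2}n^{-2\eta}$. On this event,
$$\tilde p_n(h)-\mathbb E\psi_h(Z)\ge\sqrt{JV/(2n)}\ge3\kappa.$$

*Step 3: conclusion.* For large $n$, the bias (6) is at most $\kappa$, and $p+2\kappa\le1$. On the event of Step 2 we therefore have $\hat p_{k_n}\ge p+2\kappa$. The rule (11) always ensures $|\hat p-\hat p_{k_n}|<\kappa$, so $\hat p>p+\kappa$ on this event. Hence
$$\mathbb E(\hat p-p)^2\gtrsim(\log n)\,n^{-1/4-2\eta},$$
which is of larger order than $(\log n)\,n^{-(2s+1)/(2s+4)}$. $\square$

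## References

[ADD23] S. Ammous, J. Dedecker and C. Duval. Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences. arXiv:2305.13572, 2023.

[BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[CGGR17] M. Costa, S. Gadat, P. Gonnord and L. Risser. Cytometry inference through adaptive atomic deconvolution. arXiv:1710.04023, 2017. Journal version: *J. Nonparametr. Stat.*, 31(2):506–547, 2019.

[DK18] C. Duval and J. Kappus. An adaptive procedure for Fourier estimators: illustration to deconvolution and decompounding. arXiv:1802.05104, 2018.

[Fan91] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.*, 19:1257–1272, 1991.

[GvES11] S. Gugushvili, B. van Es and P. Spreij. Deconvolution for an atomic distribution: rates of convergence. *J. Nonparametr. Stat.*, 23:1003–1029, 2011.

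[Lep90] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 35:454–466, 1990.

[LM15] C. Lacour and P. Massart. Minimal penalty for Goldenshluger–Lepski method. arXiv:1503.00946, 2015.

[LT91] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[LW17] O. Lepski and T. Willer. Estimation in the convolution structure density model. Part I: oracle inequalities. arXiv:1704.04418, 2017.

[MMB26] K. Mynbaev, C. Martins-Filho and C. Brown. Estimation of distribution functions, their jumps and interval probabilities under measurement error. arXiv:2608.13152, 2026.

[vEGS08] B. van Es, S. Gugushvili and P. Spreij. Deconvolution for an atomic distribution. *Electron. J. Stat.*, 2:265–297, 2008.
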